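# Posterior Sampling from Self-Collected Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed recommender produces its own training data: articles it favors accumulate long records, and articles it dismisses may never be shown. Posterior sampling via autoregressive generation (PS-AR) has a regret guarantee in terms of prediction loss on complete outcome sequences, which such a system never sees. We ask whether the loss on the outcomes that PS-AR itself chose to reveal controls its regret. For exchangeable sequence models it does, without forced exploration or an overlap assumption, and we find the exact tradeoff. With $K$ articles, $T$ users and excess logged loss at most $c\log T$, the worst-case per-user regret converges as $T\to\infty$ to $1-(1-\rho)^K-\rho^K$, where $\rho=\min\{c^{1/K},1/2\}$. Without exchangeability, the logged loss can be exponentially close to optimal while regret stays constant. For click data without article features, the dependence on $c$ improves from $c^{1/K}$ to linear.

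## 1 Introduction

An agent that learns from its own records risks confirming its own mistakes. If it wrongly believes an action is poor, it avoids the action, and its records never contradict the belief. This paper measures that risk for the PS-AR algorithm of Zhang, Cai, Namkoong and Russo [1].

**Problem setting.** In [1], a day of news recommendation is a table with one row per article and one column per user. PS-AR fills in the missing entries with a sequence model and recommends the row with the largest completed mean. Its regret is bounded in terms of the model's loss on complete rows, and the effect of how training data were collected is left open. A real log has one entry per column, selected by the recommender. We study the case in which that recommender is PS-AR, running the very model being evaluated.

**Why the Logs Are Informative.** Articles in [1] are drawn independently from a common distribution. If the model misjudges a fraction $\rho$ of articles, then on a fraction $\rho^K$ of days it misjudges every article on offer, and one of them must be shown. We prove that this suffices to control regret, and that in the worst case PS-AR receives essentially no other warning.

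**Theoretical Guarantees.** Suppose the excess loss on one day's self-collected log is at most $c\log T$, for a small $c>0$. For fixed $K$ and $T\to\infty$, the worst-case regret is as follows.

| Sequence model | Worst-case regret | Result |
|---|---|---|
| Arbitrary ($K\ge3$) | at least $1/3$ | Proposition 1 |
| Exchangeable | exactly $1-(1-c^{1/K})^K-c\approx Kc^{1/K}$ | Theorems 1 and 2 |
| Exchangeable, clicks, no features | between $(K-1)c-O(c^2)$ and $Kc$ | Theorem 3 |

The upper bounds have explicit finite-$T$ forms. They imply that PS-AR can be trained from scratch on its own logs (Corollary 1).

## 2 Problem formulation

**Online Decision-Making Problem.** There are $K\ge2$ articles and $T\ge K$ users. Independently for each article $a$, a feature $Z^{(a)}\sim P_Z$ is drawn, followed by a row $Y^{(a)}_{1:T}\sim p^*(\cdot\mid Z^{(a)})$. The law $p^*(\cdot\mid z)$ is exchangeable. Outcomes lie in a countable set, and a known function $R$ maps them to rewards in $[0,1]$. *Click data* means outcomes in $\{0,1\}$ with $R(y)=y$.

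The features are visible at the start of the day. In round $t$, a policy displays an article $A_t$, observes an outcome and receives its reward $R_t$. We let the $k$th display of an article reveal the $k$th entry of its row. By exchangeability, this is equivalent to indexing entries by user [1, Appendix E.3].

Let $N_t^{(a)}$ count the displays of $a$ before round $t$, and let $N^{(a)}$ be the final count. Write $\bar R^{(a)}_k$ for the mean reward of the first $k$ entries of row $a$, and put $\mu^{(a)}=\bar R^{(a)}_T$ and $\mu^*=\max_a\mu^{(a)}$. The per-user regret is

$$
\Delta=\mathbb E\Big[\mu^*-\frac1T\sum_{t=1}^TR_t\Big].
$$

**The Algorithm.** A sequence model $p_\theta$ gives a next-outcome distribution for every feature and prefix. It is *exchangeable* if $p_\theta(y_{1:T}\mid z)$ is invariant under permutations of $y_{1:T}$. In each round, PS-AR completes every row independently by sampling from $p_\theta$, given the feature and the revealed prefix. It computes the mean reward $\hat\mu_t^{(a)}$ of each completed row and displays the maximizer, with ties going to the smallest index. Throughout, $\Delta$ is the regret of this policy.

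**Logged Loss.** Define the likelihood ratio of a prefix by

$$
L^{(a)}_k=\frac{p^*(Y^{(a)}_{1:k}\mid Z^{(a)})}{p_\theta(Y^{(a)}_{1:k}\mid Z^{(a)})}.
$$

The excess next-outcome log loss on a day logged by a policy $\pi$ is

$$
\mathcal E(p_\theta;\pi)=\mathbb E_{p^*,\pi}\Big[\sum_{a=1}^K\log L^{(a)}_{N^{(a)}}\Big].
$$

This is the training loss of [1], restricted to the $T$ revealed entries and measured relative to $p^*$. No reweighting or resampling is applied. Our object of study is the *self-logged excess loss*

$$
\varepsilon=\mathcal E\big(p_\theta;\pi_{\text{PS-AR}}(p_\theta)\big).
$$

## 3 Posterior Sampling from Self-Collected Logs

We first show that no logging policy can hide a common error completely. For $B>1$, let $\psi(B)=\log B-1+1/B$, which is positive and increasing. All proofs are in Appendix A.

**Lemma 1.** *For any policy $\pi$, any sequence model $p_\theta$, any $B>1$ and any $n\le\lceil T/K\rceil$,*

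$$
\mathbb P\big(L_n^{(1)}>B\big)\le\big\{\mathcal E(p_\theta;\pi)/\psi(B)\big\}^{1/K}.
$$

The left side concerns a fresh article, whether or not $\pi$ would display it.

### 3.1 Regret of Exchangeable Models

Define

$$
\phi_K(\rho)=1-(1-\rho)^K-\rho^K,\qquad 
\Phi_K(c)=\phi_K\big(\min\{c^{1/K},\tfrac12\}\big),\qquad
\Lambda=\varepsilon+\log(3KT^2).
$$

The function $\phi_K$ increases on $[0,1/2]$ and is maximized at $1/2$. Hence $\Phi_K$ is continuous and nondecreasing. It also satisfies $\Phi_K(c)\le Kc^{1/K}$.

**Theorem 1.** *If $p_\theta$ is exchangeable, then for every $B>1$,*

$$
\Delta\le\underbrace{18\sqrt{\frac{KB\Lambda}{T}}}_{\text{Cost of exploration}}+\underbrace{\Phi_K\Big(\frac{\varepsilon}{\psi(B)}\Big)}_{\text{Penalty for overlooked articles}}.
$$

A constant $B$ gives the usual Thompson sampling rate, up to the factor $\sqrt\Lambda$, plus $O(K\varepsilon^{1/K})$. Taking $B$ close to $T$ gives a bound that is asymptotically exact.

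**Theorem 2.** *Fix $K\ge2$ and $c>0$. Taking the supremum over all problem instances and all exchangeable models,*

$$
\lim_{T\to\infty}\ \sup\{\Delta:\varepsilon\le c\log T\}=\Phi_K(c).
$$

*The limit is unchanged if the supremum is restricted to click data with one binary feature.*

For fixed $K$, regret therefore vanishes whenever $\varepsilon=o(\log T)$. By comparison, the bound in [1] requires complete rows and is vacuous once the excess loss per row reaches $2/K$. The protection weakens quickly with $K$, however. For ten articles, $\Phi_{10}(10^{-7})\approx0.89$.

Because $\varepsilon$ is a loss on observed data, online learning can drive it down.

**Corollary 1.** *Take a countable class of exchangeable models with weights $w_\theta$ summing to one, in which $p^*$ has weight $w^*>0$. On each of $D$ days, with fresh articles each day, run PS-AR with the mixture whose weights are proportional to $w_\theta e^{-\ell_\theta/K}$. Here $\ell_\theta$ is the total log loss of $p_\theta$ on the earlier days' logs. Let $\bar\varepsilon=K\log(1/w^*)/D$. For every $B>1$, the expected regret averaged over days is at most*

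$$
18\sqrt{\frac{KB\{\bar\varepsilon+\log(3KT^2)\}}{T}}+K\Big(\frac{\bar\varepsilon}{\psi(B)}\Big)^{1/K}.
$$

### 3.2 Interpreting the Role of Exchangeability

The complete-row guarantees in [1, 2, 3] allow arbitrary sequence models. No such guarantee is possible for self-collected logs.

**Proposition 1.** *Fix $K\ge3$. For all large $T$, there is a click instance without features, and a sequence model, such that $\varepsilon\le e^{-T/300}$ and $\Delta\ge1/3$. The model's predictions depend only on the number of past outcomes and the number of clicks among them.*

This model is wrong only about the late entries of a row. Its error makes all articles look equally promising, so traffic is spread evenly and no row grows long enough to expose the error. Its inputs are the summary statistics used by the flexible networks in [1]. Invariance to the order of past outcomes is therefore not enough.

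### 3.3 Interpreting the Role of Article Features

For click data, the exponent $1/K$ comes entirely from the features, which let a model dismiss an article before seeing any feedback.

**Theorem 3.** *For click data without features, every exchangeable $p_\theta$ and every $B>1$,*

$$
\Delta\le19K\Big(\frac{KB\Lambda^2}{T}\Big)^{1/6}+\frac{K\varepsilon}{\psi(B)}.
$$

*For fixed $K$ and $0<c\le1$, the supremum of $\Delta$ over this class subject to $\varepsilon\le c\log T$ has all its limit points, as $T\to\infty$, in $[\,1-(1-c)^K-c,\ Kc\,]$.*

## A Theoretical Results

Assume that the logged loss is finite, since the upper bounds are otherwise trivial. The *transcript* consists of the features, completions, actions and revealed outcomes. We run the same policy under three kinds of law:

- Under $\mathbb P$, all rows come from $p^*$. Unmarked expectations refer to $\mathbb P$.
- Under $\mathbb Q$, all rows come from $p_\theta$.
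- Under $\mathbb Q_a$, row $a$ comes from $p_\theta$ and the others come from $p^*$.

We use three standard facts.

**(F1) Likelihood ratios.** Stop the transcript at any point, and adjoin any rows other than $a$. On this information, the likelihood ratio of $\mathbb P$ to $\mathbb Q_a$ is $L^{(a)}_k$, where $k$ entries of row $a$ have been revealed. All other factors cancel. Consequently, on full transcripts,

$$
\mathcal E(p_\theta;\pi)=\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_a\mathrm{KL}(\mathbb P\|\mathbb Q_a).
$$

**(F2) Posterior sampling.** Under $\mathbb Q$ or $\mathbb Q_a$, condition on the transcript before round $t$, the other rows, and their round-$t$ completions. Then row $a$ and its round-$t$ completion are independent and identically distributed. Indeed, the conditioning involves row $a$ only through its revealed prefix.

**(F3) Concentration.** Given its multiset of entries, a prefix of an exchangeable row is a sample without replacement. By Hoeffding [14, Theorem 1 and Section 6], each of the events $\bar R_k-\mu\ge x$ and $\mu-\bar R_k\ge x$ has probability at most $e^{-2kx^2}$, for $x\ge0$.

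### A.1 Proof of Lemma 1

Let $E_a$ be the event that $L_k^{(a)}>B$ for some $k\le N^{(a)}$. Put $u=\mathbb P(E_a)$ and $v=\mathbb Q_a(E_a)$. Split $E_a$ according to the first round in which the ratio exceeds $B$. Then (F1) gives $v\le u/B$.

If $u>0$, data processing and the inequality $x\log(x/y)\ge x-y$, applied to the complement of $E_a$, give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q_a)\ge u\log\frac uv-u+v=u\,\psi(u/v)\ge u\,\psi(B).
$$

The final bound also holds if $u=0$. Summing over $a$,

$$
\sum_a\mathbb P(E_a)\le\mathcal E(p_\theta;\pi)/\psi(B).\tag{1}
$$

Some article is displayed at least $\lceil T/K\rceil\ge n$ times. If every article has $L_n^{(a)}>B$, then some $E_a$ therefore occurs. By independence, the left side of (1) is at least $\mathbb P(L_n^{(1)}>B)^K$. $\square$

### A.2 Accuracy of the completed means

An exchangeable model considers it very unlikely that a completed mean lies far from the observed average. The transcript records any such discrepancy, so the logged loss controls it.

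**Lemma 2.** *Let $p_\theta$ be exchangeable. There are nonnegative random variables $\Gamma_a$ such that*

$$
|\bar R_k^{(a)}-\mu^{(a)}|\le\frac{\Gamma_a}{\sqrt k},\qquad
|\hat\mu_t^{(a)}-\mu^{(a)}|\le\frac{\Gamma_a}{\sqrt{N_t^{(a)}}}
$$

*whenever the denominators are positive. With $\Gamma=\max_a\Gamma_a$, we have $\mathbb E\Gamma\le2\sqrt\Lambda$ and $\mathbb E_{\mathbb Q_a}\Gamma_a\le2\sqrt\Lambda$.*

*Proof.* Define

$$
X_a=\max_{1\le k\le T}k\big(\bar R_k^{(a)}-\mu^{(a)}\big)^2,\qquad
\hat X_a=\max_{t\le T}N_t^{(a)}\Big(\bar R^{(a)}_{N_t^{(a)}}-\hat\mu_t^{(a)}\Big)^2,
$$

where a term with $N_t^{(a)}=0$ is zero. The two inequalities hold with $\Gamma_a=\sqrt{X_a}+\sqrt{\hat X_a}$.

By (F3), each term defining $X_a$ exceeds $x$ with probability at most $2e^{-2x}$. Its exponential therefore has mean at most $3$, and $e^{X_a}$ has mean at most $3T$ under each of our laws. Under $\mathbb Q$ and $\mathbb Q_a$, (F2) lets us replace $\hat\mu_t^{(a)}$ by $\mu^{(a)}$ in any one term defining $\hat X_a$ without changing its law. Thus $e^{\hat X_a}$ has mean at most $3T^2$ under these two laws.

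Jensen's inequality now gives the claim under $\mathbb Q_a$, and also gives $\mathbb E\max_aX_a\le\log(3KT)$. Since $\max_a\hat X_a$ is a function of the transcript, the Donsker–Varadhan inequality gives

$$
\mathbb E\max_a\hat X_a\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\,e^{\max_a\hat X_a}\le\Lambda.
$$

Another application of Jensen's inequality bounds $\mathbb E\Gamma$. $\square$

### A.3 Competing with unsurprising articles

Fix $B>1$ and $1\le n\le T$. Call article $a$ *surprising* if $L_n^{(a)}>B$. This is a property of its feature and row, whether or not it is displayed. Let $\mu^\circ$ be the largest mean among unsurprising articles. If all articles are surprising, let $\mu^\circ=\min_a\mu^{(a)}$.

**Lemma 3.** *If $p_\theta$ is exchangeable, then*

$$
\mathbb E\Big[\mu^\circ-\frac1T\sum_tR_t\Big]\le7\sqrt{\frac{K\Lambda}T}+\frac52\sqrt{\frac\Lambda n}+\frac{6KB\sqrt{n\Lambda}}T.
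$$

The proof changes the law of only one row at a time. This costs a factor $B$ rather than $B^K$, which is needed for the exact limit in Theorem 2.

*Proof.* Let $M_t=\max_a\hat\mu_t^{(a)}$. Apply Lemma 2 article by article, bounding the error of $M_t$ at a first display by one. Since $\sum_{k=1}^Nk^{-1/2}\le2\sqrt N$ and $\sum_a\sqrt{N^{(a)}}\le\sqrt{KT}$,

$$
G:=\sum_t|M_t-\mu^{(A_t)}|+\Big|\sum_t(\mu^{(A_t)}-R_t)\Big|\le K+3\Gamma\sqrt{KT}.
$$

Hence $\mathbb EG\le7\sqrt{KT\Lambda}$. Put $\beta=\sqrt{\log T/(2n)}$, so that $\beta\le\frac12\sqrt{\Lambda/n}$, and define

$$
J_a=\sum_t\mathbb 1\{N_t^{(a)}<n\}\big(\bar R_n^{(a)}-\beta-M_t\big)_+.
$$

If $N_t^{(a)}\ge n$, then $\mu^{(a)}-M_t\le\Gamma/\sqrt n$. Otherwise,

$$
\mu^{(a)}-M_t\le\Gamma/\sqrt n+\beta+(\bar R_n^{(a)}-\beta-M_t)_+.
$$

Applying these bounds to the best unsurprising article gives

$$
T\mu^\circ-\sum_tR_t\le G+T\Big(\frac\Gamma{\sqrt n}+\beta\Big)+\sum_aJ_a\mathbb 1\{L_n^{(a)}\le B\}.\tag{2}
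$$

If there is no such article, (2) still holds because $\mu^\circ\le\mu^{(A_t)}$ for all $t$.

The variable $J_a$ depends on row $a$ only through its first $n$ entries. Therefore

$$
\mathbb E\big[J_a\mathbb 1\{L_n^{(a)}\le B\}\big]\le B\,\mathbb E_{\mathbb Q_a}J_a.
$$

Write $I_t=\mathbb 1\{N_t^{(a)}<n\}$ and $M_t'=\max_{b\ne a}\hat\mu_t^{(b)}$. Then

$$
\begin{aligned}
\mathbb E_{\mathbb Q_a}J_a
&\overset{(i)}{\le}1+\mathbb E_{\mathbb Q_a}\sum_tI_t\big(\mu^{(a)}-\max\{\hat\mu_t^{(a)},M_t'\}\big)_+\\
&\overset{(ii)}{=}1+\mathbb E_{\mathbb Q_a}\sum_tI_t\big(\hat\mu_t^{(a)}-\max\{\mu^{(a)},M_t'\}\big)_+\\
&\overset{(iii)}{\le}1+\mathbb E_{\mathbb Q_a}\sum_tI_t\mathbb 1\{A_t=a\}\,|\hat\mu_t^{(a)}-\mu^{(a)}|\\
&\overset{(iv)}{\le}2+2\sqrt n\,\mathbb E_{\mathbb Q_a}\Gamma_a\le6\sqrt{n\Lambda}.
\end{aligned}
$$

- (i) uses $J_a\le T$ and the bound $\mathbb Q_a(\bar R_n^{(a)}-\beta>\mu^{(a)})\le1/T$ from (F3).
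- (ii) swaps the true and completed means, using (F2).
- (iii) holds because a nonzero summand requires $\hat\mu_t^{(a)}>M_t'$, which forces $A_t=a$.
- (iv) applies Lemma 2 to the first $n$ displays of $a$.

Taking expectations in (2) proves the lemma. $\square$

### A.4 Proof of Theorem 1

Assume $KB\le T$, since otherwise the bound exceeds one. Choose $n=\lceil T/(KB)\rceil$. Then $n\le\lceil T/K\rceil$ and $T/(KB)\le n\le2T/(KB)$. The bound in Lemma 3 is at most

$$
\big(7+\tfrac52+6\sqrt2\big)\sqrt{KB\Lambda/T}\le18\sqrt{KB\Lambda/T}.
$$

It remains to bound

$$
\mathbb E[\mu^*-\mu^\circ]=\int_0^1\mathbb P(\mu^\circ\le y<\mu^*)\,dy.
$$

Fix $y$, and mark an article if it is surprising and its mean exceeds $y$. Articles are marked independently with a common probability $r_y$. By Lemma 1, $r_y\le(\varepsilon/\psi(B))^{1/K}$.

If $\mu^\circ\le y<\mu^*$, then a best article is marked, while an article attaining $\mu^\circ$ is unmarked. The probability that both marked and unmarked articles occur is $\phi_K(r_y)\le\Phi_K(\varepsilon/\psi(B))$. Integrating over $y$ finishes the proof. $\square$

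### A.5 Proof of Theorem 2

**Upper bound.** Take $B=T/\log^3T$ in Theorem 1. Since $\Lambda=O(\log T)$, the first term tends to zero uniformly over the class. Since $\psi(B)\sim\log T$, the second term is at most $\Phi_K(c)+o(1)$.

**Lower bound.** Fix $0<\rho<\min\{c^{1/K},1/2\}$ and let $\delta=1/(T\log T)$. The feature labels an article a *sleeper* with probability $\rho$, and *ordinary* otherwise.

- An ordinary row has independent Bernoulli$(T^{-1/2})$ entries, under both $p^*$ and $p_\theta$.
- A sleeper row is all ones under $p^*$. Under $p_\theta$, it is all ones with probability $\delta$ and all zeros otherwise.

Both laws are exchangeable. Let $F$ be the event that, in some round, a sleeper not yet displayed is completed with ones or an ordinary article has completed mean zero. The model is correct for ordinary articles, so their completed rows have the same law as their true rows. A union bound gives

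$$
\mathbb P(F)\le\alpha:=KT(\delta+e^{-\sqrt T})=o(1).
$$

Outside $F$, no sleeper is displayed if an ordinary article is present, and only article 1 is displayed if all articles are sleepers. Each displayed sleeper contributes $\log(1/\delta)$ to the excess loss, and ordinary articles contribute zero. Thus

$$
\varepsilon\le(\rho^K+K\alpha)\log(1/\delta)=(\rho^K+o(1))\log T,
$$

which is at most $c\log T$ for large $T$.

The expected average reward is at most $\rho^K+\alpha+T^{-1/2}$, whereas $\mathbb E\mu^*\ge1-(1-\rho)^K$. Hence $\Delta\ge\phi_K(\rho)-o(1)$. Let $\rho$ increase to $\min\{c^{1/K},1/2\}$. $\square$

### A.6 Proof of Corollary 1

Let $f_{d,a}(\theta)$ be the probability that $p_\theta$ assigns to the logged prefix of article $a$ on day $d$. Define $f^*_{d,a}$ in the same way for $p^*$, and $\bar f_{d,a}$ for that day's mixture. Put

$$
W_d=\sum_\theta w_\theta\prod_{j\le d}\prod_af_{j,a}(\theta)^{1/K}.
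$$

Hölder's inequality gives $W_d/W_{d-1}\le\prod_a\bar f_{d,a}^{1/K}$. Also $W_0=1$ and $W_D\ge w^*\prod_{d,a}(f^*_{d,a})^{1/K}$. Therefore, almost surely,

$$
\sum_{d,a}\log\frac{f^*_{d,a}}{\bar f_{d,a}}\le K\log(1/w^*).
$$

Given the earlier days, the expectation of the day-$d$ term is the self-logged excess loss $\varepsilon_d$ of that day's mixture. Hence $D^{-1}\sum_d\mathbb E\varepsilon_d\le\bar\varepsilon$.

Mixtures of exchangeable models are exchangeable, so Theorem 1 applies on each day. After replacing $\Phi_K(c)$ by $Kc^{1/K}$, its bound is increasing and concave in $\varepsilon$. Jensen's inequality completes the proof. $\square$

### A.7 Proof of Proposition 1

Under $p^*$, a row is all ones or all zeros with equal probability. Let $m=\lceil2T/5\rceil$. The model's first outcome is a fair coin. After $k\ge1$ outcomes containing $s$ clicks, it proceeds as follows.

- If $s\in\{0,k\}$, it repeats the common value, except that at $k=m$ it switches value with probability $1-1/T$.
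- If $0<s<k$ and $k<2m$, it generates a click exactly when $s<m$.
- If $0<s<k$ and $k\ge2m$, it flips a fair coin.

A row that switches has exactly $m$ clicks in its first $2m$ entries. Thus, from any logged prefix of length at most $m$, the completion switches with probability $1-1/T$ and then has $m+\mathrm{Binomial}(T-2m,1/2)$ clicks. This law does not depend on the prefix.

Let $A_t'$ be the maximizer of $K$ independent binomials of this kind, independent of the true rows and the past. While all counts are at most $m$, we can couple $A_t$ to $A_t'$ so that they differ with conditional probability at most $K/T$. Ties among the binomials have probability $o(1)$. For large $T$, each article is therefore displayed in such a round with conditional probability at most $1/K+o(1)\le0.35$.

Let $F$ be the event that some count exceeds $m$. Binomial domination and Hoeffding's inequality give

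$$
\mathbb P(F)\le Ke^{-2T(0.05)^2}=Ke^{-T/200}.
$$

Along a true row, $L_k=1$ for $k\le m$ and $L_k=T$ for $k>m$. Hence $\varepsilon\le K\,\mathbb P(F)\log T\le e^{-T/300}$ for large $T$.

The expected average reward is at most $1/2+K/T+\mathbb P(F)$, while $\mathbb E\mu^*=1-2^{-K}\ge7/8$. Thus $\Delta\ge3/8-o(1)$. $\square$

### A.8 Proof of Theorem 3

Let $E=\bigcup_aE_a$, with $E_a$ as in Appendix A.1, and let $M_t'=\max_{b\ge2}\hat\mu_t^{(b)}$. Call round $t$ a *waiting round* if $N_t^{(1)}<n$ and $M_t'\le\mu^{(1)}$.

**Lemma 4.** *In the setting of Theorem 3,*

$$
\mathbb E\big[\mathbb 1_{E^c}\cdot\#\{\text{waiting rounds}\}\big]\le2n\sqrt{KBT}.
$$

*Proof.* Let $\nu$ be the law of a row mean under $p_\theta$. Let $h_k(s,y)$ be the model's probability that the row mean is at least $y$, given $s$ clicks in the first $k$ entries. By exchangeability, the order of those entries is irrelevant. If the conditioning event has model probability zero, set $h_k(s,y)=1$. Such a prefix is almost surely never logged, because $\varepsilon<\infty$.

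*Step 1: monotonicity.* The likelihood of a row total $j$ is proportional to $\lambda_s(j)=\binom js\binom{T-j}{k-s}$. For $s\ge s'$ and $j\ge j'$,

$$
\binom js\binom{j'}{s'}\ge\binom{j'}s\binom j{s'}.
$$

Applying this to both factors gives $\lambda_s(j)\lambda_{s'}(j')\ge\lambda_s(j')\lambda_{s'}(j)$. Multiply by the model probabilities of the totals $j$ and $j'$, and sum over $j\ge Ty>j'$. This shows that $h_k(s,y)\ge h_k(s',y)$ whenever $s\ge s'$ and $(k,s')$ has positive model probability.

*Step 2: few levels are hard to reach.* Let $S_k$ count the clicks in the first $k$ entries of row 1, and draw $U\sim\nu$ independently of that row. Given the mean $\mu^{(1)}$, the count $S_k$ is hypergeometric. Draw from nested urns with $T\mu^{(1)}$ and $TU$ clicks in the same random order. This produces a second count $S_k'$ with $S_k'\le S_k$ whenever $U\le\mu^{(1)}$.

The pair $(U,S_k')$ has the law of a row mean and prefix count under $p_\theta$. So $h_k(S_k',U)$ is the conditional upper tail function of $U$, evaluated at $U$ itself. It is at most $u$ with probability at most $u$. By Step 1,

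$$
\Pr\big(U\le\mu^{(1)},\ h_k(S_k,U)\le u\big)\le u.
$$

Call $y$ *blocking* if $y\le\mu^{(1)}$ and $h_k(S_k,y)\le u$ for some $0\le k<n$. The blocking set depends only on row 1, and its expected $\nu$-measure is at most $nu$.

*Step 3: competitors rarely produce blocking levels.* Let $b\ge2$. By (F2), under $\mathbb Q_b$ the variable $\hat\mu_t^{(b)}$ has law $\nu$ and is independent of row 1. On $E^c$, the likelihood ratio of the revealed prefix of row $b$ is at most $B$. Hence (F1) gives

$$
\mathbb P\big(E^c,\ \hat\mu_t^{(b)}\text{ is blocking}\big)\le Bnu.
$$

Rounds in which $M_t'$ is blocking therefore contribute at most $TKBnu$ to the expectation in the lemma.

*Step 4: the remaining waiting rounds.* Condition on the rows, the past and $M_t'$. In a waiting round in which $M_t'$ is not blocking, article 1 is displayed with probability greater than $u$, since it wins ties. It is displayed in at most $n$ waiting rounds. The expected number of these remaining rounds is thus at most $n/u$.

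The total is at most $TKBnu+n/u$. Take $u=(KBT)^{-1/2}$. $\square$

**Upper bound.** Call round $t$ *settled* if it is not a waiting round and $N_t^{(A_t)}\ge n$. At most $Kn$ rounds fail the second condition. By Lemma 4 and Markov's inequality,

$$
\mathbb P(E^c,\ \text{no round is settled})\le\frac{2n\sqrt{KBT}+Kn}T\le3n\sqrt{KB/T}.
$$

Suppose that $E^c$ holds and round $t$ is settled. Either $M_t'>\mu^{(1)}$ or $N_t^{(1)}\ge n$, and in both cases $M_t\ge\mu^{(1)}-\Gamma/\sqrt n$. The displayed article is unsurprising, because its first $n$ entries have been logged and $E^c$ holds. So $M_t\le\mu^\circ+\Gamma/\sqrt n$. Together with (1) and Lemma 2, these bounds give

$$
\mathbb E(\mu^{(1)}-\mu^\circ)_+\le\frac\varepsilon{\psi(B)}+3n\sqrt{\frac{KB}T}+4\sqrt{\frac\Lambda n}.\tag{3}
$$

The rows are i.i.d., and $\mu^\circ$ is a symmetric function of them. Therefore $\mathbb E[\mu^*-\mu^\circ]\le K\,\mathbb E(\mu^{(1)}-\mu^\circ)_+$.

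Let $\tau=KB\Lambda^2/T$, and assume $\tau\le1$, since otherwise the claim is trivial. Choose $n=\lceil\Lambda\tau^{-1/3}\rceil$, which is at most $T$ and at most $2\Lambda\tau^{-1/3}$. The last two terms of (3) sum to at most $10\tau^{1/6}$, and the bound in Lemma 3 is at most $18\tau^{1/6}$. Since $10K+18\le19K$, the stated inequality follows. Taking $B=T/\log^3T$ gives the asymptotic bound $Kc$.

**Lower bound.** Fix $0<\rho<c$, and take $T$ large enough that $\delta=1/(T\log T)<\rho$. Let every row be constant. It is all ones with probability $\rho$ under $p^*$, and with probability $\delta$ under $p_\theta$.

Outside an event of probability at most $KT\delta$, no article is completed with ones before its first display, so article 1 is displayed throughout. A displayed row of ones contributes at most $\log(1/\delta)$ to the excess loss, and a displayed row of zeros contributes a negative amount. Thus

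$$
\varepsilon\le(\rho+K^2T\delta)\log(1/\delta),\qquad
\Delta\ge1-(1-\rho)^K-\rho-KT\delta.
$$

Let $T\to\infty$, and then let $\rho$ increase to $c$. $\square$

## B Related Work

**Thompson Sampling with Sequence Models.** The closest results are those of [1], its extended version [2], and the contextual extension [3]. They bound regret by loss on complete rows or tables, and [3] handles partial logs through heuristic completion. Valdettaro et al. [4] analyze finite rollouts of a correctly specified model. Tan et al. [5] bound regret in terms of the error of the sampler relative to exact posterior sampling. These bounds do not use the loss on revealed outcomes alone. Mittal et al. [15] stress that order invariance does not imply exchangeability, and Proposition 1 gives a consequence of this gap for regret.

**Misspecified Priors.** Comparing a posterior draw with the truth through confidence bounds is the method of Russo and Van Roy [6]. Liu and Li [7] show, in a basic case, that regret scales with the inverse square root of the prior mass on the truth. The factor $\sqrt B$ in Theorem 1 is analogous. Simchowitz et al. [8] bound sensitivity by the total variation distance between priors. Their hypothesis concerns the whole prior, including parts that the policy never examines.

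**Learning from Selected Observations.** Beliefs that are correct on the observed path but lead to poor decisions are classical in adaptive control [9] and game theory [10]. Randomness in the available choices is known to make greedy algorithms succeed in linear contextual bandits under diversity or smoothness conditions [11, 12]. Our results require neither linearity nor a condition on the feature distribution. The event behind Lemma 1, in which all $K$ independent draws fall in a small set, also underlies the exponential dependence on the number of bidders in learning from winning auction bids [13]. The learning rule in Corollary 1 is standard exponential weighting [16].

## C Discussion

An exchangeable model cannot keep a substantial regret hidden from its own logs at no cost in loss, and $\Phi_K$ gives the exact asymptotic cost. The i.i.d. draw of articles is essential. In the example of Appendix A.5, suppose an editor always makes article 1 ordinary and the others sleepers, and set $\delta=0$. Then $\varepsilon=0$ while the regret is $1-T^{-1/2}$.

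**Limitations.** Theorem 2 is a limit for fixed $K$, and convergence may be slow. We do not claim that the logarithm in the first term of Theorem 1, or the exponent $1/6$ in Theorem 3, is optimal. Theorem 3 leaves the slope at $c=0$ between $K-1$ and $K$. The analysis covers full imputation and loss on raw logged prefixes. It does not cover the truncated generation or bootstrap resampling used in the experiments of [1].
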